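# Sharp Complexity Exponents for a Learnable Optimization Algorithm in MRI Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract:** (1) Purpose: We determine how many phases the learnable optimization algorithm (LOA) of Bian, Chen, Ye and Zhang needs to meet its stopping tolerance $\eta$, when its trial step sizes are bounded away from zero. Their analysis yields $O(\eta^{-4})$. (2) Methods: For lower bounds, we construct regularizers on which the line search settles into a persistent oscillation. For upper bounds, we count the near-critical values of a Moreau envelope. (3) Results: The order $\eta^{-4}$ is attained whenever the trial step is eventually constant. The hard regularizer depends on $\eta$, but it is hard for a whole interval of trial steps at once. On each fixed coercive problem with semialgebraic data, or with convex smoothed objectives, the bound improves to $O(\eta^{-5/2})$. Fixed convex semialgebraic examples, with suitably chosen algorithm parameters, show that the exponent $5/2$ cannot be lowered. (4) Conclusion: The sharp exponents are $4$ and $5/2$. Redrawing the trial step at random in every phase lowers them, in expectation, to at most $3$ and $2$.

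**Keywords:** MRI reconstruction; Learnable optimization algorithm; Iteration complexity; Edge of stability.

## 1. Introduction

An unrolled reconstruction network that follows a convergent algorithm can be run beyond its trained depth, until a stationarity test is met. The value of this guarantee depends on how many phases the test requires. We study this question for the network of Bian, Chen, Ye and Zhang [1].

In compressed sensing MRI, an image $\mathbf x$ is recovered from undersampled k-space data $\mathbf b$. The model of [1] minimizes

$$\phi(\mathbf x)=f(\mathbf x)+\kappa\sum_{j=1}^m\|\mathbf g_j(\mathbf x)\|,\qquad f(\mathbf x)=\tfrac12\|\mathbf P\mathcal F\mathbf x-\mathbf b\|^2. \tag{1}$$

Here $\mathbf P$ is the sampling mask, $\mathcal F$ is the Fourier transform, the $\mathbf g_j$ are smooth learned features, and $\kappa>0$ is a task-specific weight. The LOA smooths the norms, tries a learned update, and falls back on a gradient step with backtracking.

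The proof of the third lemma in [1, Appendix A], summed over the smoothing levels, bounds the number $N(\eta)$ of phases by $O(\eta^{-4})$. The earlier learnable descent algorithm (LDA) has the bound $O(\eta^{-3})$ [2]. One might therefore suspect that the analysis in [1] loses a power of $\eta$. We show that the loss belongs to the algorithm, and that a much better bound nevertheless holds for the networks used in [1].

Throughout, we keep the smoothness and coercivity assumptions of [1] and assume that the trial steps are bounded away from zero. There are three contributions.

1. **A matching lower bound (Theorem A7).** For all algorithm parameters and each small $\eta$, we construct a regularizer with $N(\eta)\ge c\eta^{-4}$. Its Lipschitz constants and initial gap are bounded independently of $\eta$. The trial step must be constant after a fixed number of phases, but its value may lie anywhere in an interval whose relative length does not depend on $\eta$. The learned step on the regularizer may be any nonnegative sequence.

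2. **The sharp exponent for semialgebraic and convex problems (Theorems A4 and A8).** If the data are semialgebraic, or the smoothed objectives are convex, then $N(\eta)=O(\eta^{-5/2})$ with a constant depending on the problem. This covers the convolutional regularizer of [1]. For each $k\ge2$, a fixed problem that is both convex and semialgebraic has $N(\eta)\asymp\eta^{-5/2+1/(2k)}$ for suitable algorithm parameters.

3. **Two repairs (Proposition A5).** An Armijo test with bounded trial steps improves the two bounds to $O(\eta^{-3})$ and $O(\eta^{-2})$. The same bounds hold in expectation with the original test, if the trial step is randomized afresh in each phase.

Section 2 discusses earlier work. Section 3 recalls the algorithm and explains the mechanism, and Section 4 specifies the hard instances. Section 5 compares the bounds and Section 6 concludes. Formal statements and proofs are in Appendix A.

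## 2. Related work

### 2.1. Complexity of smoothing methods

The rule that reduces the smoothing parameter once the gradient is small comes from smoothing gradient methods [3]. LDA [2] and variable smoothing [4] have bounds of order $\eta^{-3}$, with other smoothings and step-size rules. Recent papers study subgradient rates on semialgebraic functions [5], and convergence or nonconvergence of the iterates under prescribed smoothing schedules [6,7]. We know of no earlier lower bound for the LOA, and of no upper bound below $\eta^{-4}$.

Our upper bound borrows two tools. The Moreau envelope is used as a potential in the manner of Davis and Drusvyatskiy [8]. The covering of near-critical values is due to Yomdin [9,10]. Josz [11] showed that tame geometry improves the rate of gradient descent on a fixed smooth function, by bounding the length of the trajectory. Here the function changes and the trajectory oscillates, so we count potential values instead of length.

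### 2.2. Line searches and the edge of stability

The line search of [1] asks for a decrease proportional to the squared step length. Such tests appear in derivative-free optimization [12] and in proximal gradient methods [13]. Cartis, Gould and Toint [14] proved sharpness of the classical bound for steepest descent using a long, nearly flat slope. With steps of order $\eta$ and gradient of order $\eta$, such a slope accounts for only $\eta^{-3}$ phases.

The additional power comes from the edge of stability, the regime in which the step size times the largest curvature stays near $2$ [15]. Damian, Nichani and Lee [16] explained how oscillations hold the curvature at this value. Ahn et al. [17] analyzed gradient descent on losses such as $\sqrt{1+(wz)^2}$. We take the feedback mechanism and this two-variable model from them. We add a proof that a monotone line search is captured by the mechanism and remains captured for $\eta^{-4}$ phases.

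## 3. Proposed Method

### 3.1. The LOA-induced network

We identify complex images with real vectors and put

$$R_\varepsilon=\kappa\sum_{j=1}^m\sqrt{\|\mathbf g_j\|^2+\varepsilon^2},\qquad \phi_\varepsilon=f+R_\varepsilon .$$

This differs from the smoothing in [1] by an additive constant, which does not affect the algorithm. A step size $h>0$ *passes* at $\mathbf x$ if

$$\phi_\varepsilon(\mathbf x-h\nabla\phi_\varepsilon(\mathbf x))\le\phi_\varepsilon(\mathbf x)-\frac{h^2}{a}\|\nabla\phi_\varepsilon(\mathbf x)\|^2. \tag{2}$$

**Algorithm 1** (the LOA of [1], with no cap on the number of phases). Given $\mathbf x_0$, numbers $\varepsilon_0,a,\sigma,\eta>0$ and $\rho,\gamma\in(0,1)$, repeat for $t=0,1,\dots$:

1. Compute $\mathbf x'=\mathbf x_t-\alpha_t\nabla f(\mathbf x_t)$ and the candidate $\mathbf u=\mathbf x'-\tau_t\nabla R_{\varepsilon_t}(\mathbf x')$.
2. Set $\mathbf x_{t+1}=\mathbf u$ if $\|\nabla\phi_{\varepsilon_t}(\mathbf x_t)\|\le a\|\mathbf u-\mathbf x_t\|$ and $\phi_{\varepsilon_t}(\mathbf u)\le\phi_{\varepsilon_t}(\mathbf x_t)-\|\mathbf u-\mathbf x_t\|^2/a$.
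3. Otherwise set $\mathbf x_{t+1}=\mathbf x_t-h\nabla\phi_{\varepsilon_t}(\mathbf x_t)$, where $h$ is the first of $\alpha_t,\rho\alpha_t,\rho^2\alpha_t,\dots$ that passes.
4. Set $\varepsilon_{t+1}=\gamma\varepsilon_t$ if $\|\nabla\phi_{\varepsilon_t}(\mathbf x_{t+1})\|<\sigma\gamma\varepsilon_t$, and $\varepsilon_{t+1}=\varepsilon_t$ otherwise.
5. Stop if $\sigma\varepsilon_t<\eta$.

We call $\alpha_t$ the *trial step* and always assume $\alpha_t\ge\alpha_{\min}>0$ and $\tau_t\ge0$. The number of phases executed is $N(\eta)$. A *stage* is a maximal run of phases with the same $\varepsilon_t$.

### 3.2. A self-tuning oscillation

This subsection is motivation only. The function $\sqrt{(wz)^2+\varepsilon^2}$ has curvature $w^2/\varepsilon$ across the valley $z=0$. If $hw^2/\varepsilon\approx2$, a gradient step sends $z$ to about $-z$. An oscillation of amplitude $\varepsilon^2$ then keeps the gradient at order $\varepsilon$ and blocks Step 4.

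Test (2) demands a decrease of only order $\varepsilon^4$ from such a step. A slope of order $\varepsilon^{3/2}$ in another coordinate $y$ provides it, and moves $y$ by order $\varepsilon^{5/2}$. One unit of objective value thus lasts $\varepsilon^{-4}$ phases, while one unit of distance lasts $\varepsilon^{-5/2}$ phases.

The difficulty is that $hw^2/\varepsilon$ must equal $2$ to very high precision. To avoid tuning the instance to $h$, we make $w$ a variable and pull it gently upward. Once $hw^2/\varepsilon$ exceeds $2$, the oscillation grows and pushes $w$ back.

## 4. Implementation

### 4.1. Feature extraction operators

Let $f$ be as in (1), and let $\mathbf x_0$ be the zero-filled reconstruction. Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be orthonormal vectors in $\ker(\mathbf P\mathcal F)$. They exist whenever at least two frequencies are unsampled. We use the coordinates

$$y=y_0+\langle\mathbf x-\mathbf x_0,\mathbf e_1\rangle,\quad z=z_0+\langle\mathbf x-\mathbf x_0,\mathbf e_2\rangle,\quad w=w_0+\langle\mathbf x-\mathbf x_0,\mathbf e_3\rangle .$$

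**Instance I.** Let $l$ be the largest integer with $\sigma\varepsilon_0\gamma^l\ge\eta$, and put $\varepsilon=\varepsilon_0\gamma^l$. Then $\varepsilon\asymp\eta$, and the algorithm cannot stop while $\varepsilon_t\ge\varepsilon$. Take $y_0=0$ and $z_0=\varepsilon^{2l+10}$. The numbers $W,w_0,K,\Lambda,Y$ are specified in Section 4.2.

Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. With $s_0=\sigma\sqrt\gamma\,\varepsilon$ and $s_1=\Lambda\varepsilon^{3/2}$, define the slope and the pull by

$$s(y)=\big[s_1+(s_0-s_1)\chi(\varepsilon y-Y)\big]\chi(\varepsilon^{3/2}y-1),\qquad p(y)=s(y)^2/K .$$

Fix a smooth bounded function $\iota$ with $|\iota'|\le1$, bounded second derivative, and $\iota(v)=v$ for $|v|\le2W/\sqrt\rho$. The three features are

$$g_1=\iota(w)\iota(z),\qquad g_2=10\varepsilon_0+1+\int_y^\infty s(v)\,dv-p(y)\iota(w),\qquad g_3=\sqrt{1+\operatorname{dist}(\mathbf x,\mathcal C)^2}-1,$$

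where $\mathcal C$ is the ball of radius $\varepsilon^{-2}$ about $\mathbf x_0$. The third feature only makes $\phi$ coercive. It vanishes, with its gradient, at all iterates considered below.

**Instance II.** Let $H_j(v)=|v|^j$ for $|v|\le1$ and $H_j(v)=j|v|-j+1$ otherwise. For an integer $k\ge2$, put

$$g_1=z,\qquad g_2=1+H_3\big(H_{2k}(y)+H_2(z)\big).$$

Let $\mathbf g_3$ be the orthogonal projection of $\mathbf x-\mathbf x_0$ onto $\{\mathbf e_1,\mathbf e_2\}^\perp$. Near the origin of the $(y,z)$-plane, the sum of the feature norms is $1+|z|+(y^{2k}+z^2)^3$. The offsets $y_0,z_0$ are given in the proof of Theorem A8.

### 4.2. Setups

In both instances the iterates stay in $\mathbf x_0+\ker(\mathbf P\mathcal F)$, where $\nabla f=0$. The candidate is then a gradient step of size $\tau_t$. It is accepted only if $\tau_t\ge1/a$ and $\tau_t$ passes.

Dividing $\phi$ by $\kappa$ multiplies all step sizes by $\kappa$. It replaces $(a,\sigma,\eta)$ in (2) and in Steps 4 and 5 by $(\kappa a,\sigma/\kappa,\eta/\kappa)$. We therefore describe both instances with $\kappa=1$, and use only the following consequence of Steps 1–3.

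> Every phase takes a gradient step whose size passes. This size is either the output of backtracking or at least a fixed constant $h_u>0$.

For Instance I, fix $\bar\alpha>0$ and $\vartheta$ with $\max\{\rho,\frac12\}<\vartheta<1$. The hard trial steps form the set

$$\mathcal A=\bigcup_{j\in\mathbb Z}\rho^j[\vartheta\bar\alpha,\bar\alpha]. \tag{3}$$

Choose $\beta_+<2$ so that $\beta_-:=\vartheta\beta_+>\max\{1,2\rho\}$. Put

$$h_0=\min\{\alpha_{\min},h_u,\rho a/2\},\qquad W=2\sqrt{\varepsilon_0/h_0}.$$

Choose $w_0\in[W,W/\sqrt\rho]$ with $\bar\alpha\rho^jw_0^2/\varepsilon=\beta_+$ for some integer $j$. The constants $K\ge1$ and $\Lambda\ge1$ are fixed, in this order, in Lemma A6 and Theorem A7. Finally, $Y=1+40KW/(\sigma\sqrt{\gamma\rho})$.

## 5. Comparison Results

### 5.1. Comparison of the bounds

| Problem class | From the analysis in [1] | Upper bound here | Lower bound here | After either repair |
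|---|---|---|---|---|
| General | $O(\eta^{-4})$ | $O(\eta^{-4})$ | $\Omega(\eta^{-4})$ | $O(\eta^{-3})$ |
| Fixed, semialgebraic or convex | $O(\eta^{-4})$ | $O(\eta^{-5/2})$ | $\Omega(\eta^{-5/2+1/(2k)})$, any $k\ge2$ | $O(\eta^{-2})$ |

On a logarithmic scale, $\mathcal A$ has density $\log\vartheta/\log\rho$. If $\rho\ge\frac12$, this can be made as close to $1$ as desired. For every $\rho$, a number of instances independent of $\eta$ covers all constant trial steps $\alpha\ge\alpha_{\min}$. Hence drawing one trial step at random, or training one shared value, does not improve the worst-case order.

### 5.2. Future work and open challenges

The lower bounds concern the stopping test of Algorithm 1, and do not apply to all first-order methods. Our features satisfy the assumptions of [1], but they are not realized by its three-layer network. Whether that architecture attains the exponent $5/2$ remains open. So does the best exponent on a fixed semialgebraic problem when $\gamma$ and $\rho$ are unrelated.

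## 6. Conclusions

The bound $O(\eta^{-4})$ for the LOA cannot be improved under the original assumptions. On fixed semialgebraic or convex problems it improves to $O(\eta^{-5/2})$, and no smaller exponent holds for all such problems and parameters. Both lower bounds arise because test (2) accepts steps that merely reflect the iterate across a valley. A change to one line of the algorithm lowers both exponents.

## Appendix A. Complexity Analysis

We work under the assumptions of [1]. For the upper bounds, $f$ need not have the form (1).

- (a1) $\nabla f$ is $L_f$-Lipschitz.
- (a2) The Jacobian of each $\mathbf g_j$ is $L_g$-Lipschitz.
- (a3) These Jacobians have norm at most $M$.
- (a4) $\phi$ is coercive.

The letters $c,C$ denote positive constants independent of $\eta$, $t$ and the current smoothing level.

### A.1. Upper bounds

Write $G_t=\|\nabla\phi_{\varepsilon_t}(\mathbf x_t)\|$ and $D_t=\phi_{\varepsilon_t}(\mathbf x_t)-\phi_{\varepsilon_t}(\mathbf x_{t+1})$. Put $\omega=1+L_f+\kappa mL_g$. Let $\mathcal B$ be a closed ball containing $\{\phi\le\phi_{\varepsilon_0}(\mathbf x_0)\}$. Parts 2 and 3 of the first lemma are essentially in [1].

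**Lemma A1.**

1. *The function $\phi_\varepsilon+\frac\omega2\|\cdot\|^2$ is convex.*
2. *Backtracking returns $h\ge c\varepsilon_t$. Every phase has $D_t\ge c\varepsilon_t^2G_t^2$, and an accepted candidate has $D_t\ge G_t^2/a^3$.*
3. *The iterates lie in $\mathcal B$, and $\sum_tD_t\le\phi_{\varepsilon_0}(\mathbf x_0)-\min\phi$.*

**Proof.** The function $\psi(\mathbf v)=\sqrt{\|\mathbf v\|^2+\varepsilon^2}$ is convex and $1$-Lipschitz. Linearizing $\mathbf g_j$ gives

$$\psi(\mathbf g_j(\mathbf x'))\ge\psi(\mathbf g_j(\mathbf x))+\langle\nabla(\psi\circ\mathbf g_j)(\mathbf x),\mathbf x'-\mathbf x\rangle-\tfrac{L_g}2\|\mathbf x'-\mathbf x\|^2,$$

which proves part 1.

Since $\nabla\psi$ is $1/\varepsilon$-Lipschitz, $\nabla\phi_\varepsilon$ has Lipschitz constant $L_\varepsilon=L_f+\kappa m(L_g+M^2/\varepsilon)$. Thus every $h\le(L_\varepsilon/2+1/a)^{-1}$ passes. Part 2 now follows from (2) and Step 2.

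Part 3 holds because $\phi\le\phi_\varepsilon$ and $\phi_\varepsilon$ increases with $\varepsilon$. ∎

Define the Moreau envelope and its gap by

$$e_\varepsilon(\mathbf x)=\min_{\mathbf x'}\{\phi_\varepsilon(\mathbf x')+\omega\|\mathbf x'-\mathbf x\|^2\},\qquad\Gamma_\varepsilon=\phi_\varepsilon-e_\varepsilon .$$

The minimized function is $\omega$-strongly convex. If $\hat{\mathbf x}$ is its minimizer, then $e_\varepsilon$ is $C^1$ with $\nabla e_\varepsilon(\mathbf x)=2\omega(\mathbf x-\hat{\mathbf x})$. Strong convexity gives

$$\frac{\|\nabla e_\varepsilon\|^2}{8\omega}\le\Gamma_\varepsilon\le\frac{\|\nabla\phi_\varepsilon\|^2}{2\omega}. \tag{A1}$$

**Lemma A2.** *Let $A=1+\omega a+a^3/\omega$ and $\Psi_\varepsilon=e_\varepsilon+A\phi_\varepsilon$. Every phase with $\varepsilon_t=\varepsilon$ satisfies*

$$\Psi_\varepsilon(\mathbf x_t)-\Psi_\varepsilon(\mathbf x_{t+1})\ge c\,\varepsilon\,\Gamma_\varepsilon(\mathbf x_t)+D_t .$$

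**Proof.** Lemma A1(1) gives

$$\langle\nabla\phi_\varepsilon(\mathbf x_t),\mathbf x_t-\hat{\mathbf x}_t\rangle\ge\phi_\varepsilon(\mathbf x_t)-\phi_\varepsilon(\hat{\mathbf x}_t)-\tfrac\omega2\|\mathbf x_t-\hat{\mathbf x}_t\|^2\ge\Gamma_\varepsilon(\mathbf x_t).$$

For a backtracking step, expand the square and use $h^2G_t^2\le aD_t$:

$$e_\varepsilon(\mathbf x_{t+1})\le\phi_\varepsilon(\hat{\mathbf x}_t)+\omega\|\mathbf x_{t+1}-\hat{\mathbf x}_t\|^2\le e_\varepsilon(\mathbf x_t)-2\omega h\Gamma_\varepsilon(\mathbf x_t)+\omega aD_t .$$

For an accepted candidate, (A1) gives $2\Gamma_\varepsilon(\mathbf x_t)\le a^3D_t/\omega$. Hence

$$e_\varepsilon(\mathbf x_{t+1})\le\phi_\varepsilon(\mathbf x_t)\le e_\varepsilon(\mathbf x_t)-\Gamma_\varepsilon(\mathbf x_t)+a^3D_t/\omega .$$

In both cases the term $A\phi_\varepsilon$ decreases by $AD_t$, and the claim follows. ∎

We next use a theorem from semialgebraic geometry [9], [10, Chapter 4]. *For a semialgebraic family of subsets of a fixed ball, there is a constant $C$ with the following properties. Each member has at most $C$ connected components, and any two points of a component are joined within it by a path of length at most $C$.*

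**Lemma A3.** *Suppose that $f$ and the $\mathbf g_j$ are semialgebraic, or that every $\phi_\varepsilon$ is convex. For $0<\varepsilon\le\varepsilon_0$ and $\delta>0$ in a bounded range, the image under $\Psi_\varepsilon$ of*

$$S_{\varepsilon,\delta}=\{\mathbf x\in\mathcal B:\Gamma_\varepsilon(\mathbf x)\le\delta^2\}$$

*is covered by at most $C$ intervals of length $C\delta$.*

**Proof.** Since $\Psi_\varepsilon=(1+A)e_\varepsilon+A\Gamma_\varepsilon$, it suffices to cover $e_\varepsilon(S_{\varepsilon,\delta})$. By (A1), $\|\nabla e_\varepsilon\|\le\sqrt{8\omega}\,\delta$ on $S_{\varepsilon,\delta}$.

In the semialgebraic case, the sets $S_{\varepsilon,\delta}$ form a semialgebraic family by the Tarski–Seidenberg theorem. Integration along the paths above shows that $e_\varepsilon$ varies by at most $C\delta$ on each component.

In the convex case, $e_\varepsilon$ is convex and shares with $\phi_\varepsilon$ a minimizer in $\mathcal B$. Thus $0\le e_\varepsilon-\min e_\varepsilon\le\operatorname{diam}(\mathcal B)\|\nabla e_\varepsilon\|$ on $\mathcal B$, and one interval suffices. ∎

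**Theorem A4.** *Under (a1)–(a4), $N(\eta)=O(\eta^{-4})$. The constant depends only on the algorithm parameters and on $\kappa,m,L_f,L_g,M$ and $\phi(\mathbf x_0)-\min\phi$. Under either hypothesis of Lemma A3,*

$$N(\eta)=O(\eta^{-5/2}),$$

*with a constant depending on the problem and the parameters.*

**Proof.** For small $\eta$ there are $O(\log(1/\eta))$ stages, and all have $\varepsilon\ge\gamma\eta/\sigma$. Except in the first phase of a stage, $G_t\ge\sigma\gamma\varepsilon$, so $D_t\ge c\varepsilon^4$. Lemma A1(3) gives the first bound.

For the second bound, we prove a slightly more general count:

$$\text{for }\nu\in\{3,4\},\text{ a stage has }O(\varepsilon^{-(\nu+1)/2})\text{ phases with }D_t\ge c\varepsilon^\nu . \tag{A2}$$

Put $\delta_j=2^j\varepsilon^{(\nu-1)/2}$. The potential $\Psi_\varepsilon$ is nonincreasing throughout the stage. By Lemmas A2 and A3, the number of these phases with $\Gamma_\varepsilon(\mathbf x_t)\le\delta_0^2$ is at most $C(1+\delta_0/\varepsilon^\nu)$.

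If $\delta_{j-1}^2<\Gamma_\varepsilon(\mathbf x_t)\le\delta_j^2$, the potential drops by at least $c\varepsilon\delta_j^2$. There are therefore at most $C(1+1/(\varepsilon\delta_j))$ such phases. Since $\Gamma_\varepsilon(\mathbf x_t)\le\phi_{\varepsilon_0}(\mathbf x_0)-\min\phi$, only $O(1+|\log\varepsilon|)$ values of $j$ occur. Summation over $j$ proves (A2).

Finally, take $\nu=4$ and sum the geometric series over the stages. ∎

**Proposition A5.** *The bounds of Theorem A4 become $O(\eta^{-3})$ and $O(\eta^{-2})$ in either of the following cases.*

1. *The trial steps satisfy $\alpha_t\le\alpha_{\max}$, and $h^2/a$ in (2) is replaced by $\lambda h$ for a fixed $\lambda\in(0,1)$.*
2. *Test (2) is kept, and $\alpha_t=\alpha\rho^{U_t}$ with $U_t$ uniform on $[0,1]$ and independent of the past. The bounds then hold for $\mathbb E N(\eta)$.*

**Proof.** Call a phase *good* if $D_t\ge c\varepsilon_tG_t^2$, for a suitably small $c$. By Lemma A1(3) and (A2) with $\nu=3$, the number of good phases obeys the stated bounds. Accepted candidates are good.

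In case 1, backtracking still returns $h\ge c\varepsilon_t$, so every phase is good. The returned step also satisfies (2) with $\alpha_{\max}/\lambda$ in place of $a$. Hence Lemma A2 remains valid with a larger $A$.

In case 2, it suffices to show that each phase is good with conditional probability at least $\frac12$. By Lemma A1(2), we may assume that $\varepsilon=\varepsilon_t$ is small and $G_t>0$. The function

$$\ell(h)=\frac{\phi_\varepsilon(\mathbf x_t-h\nabla\phi_\varepsilon(\mathbf x_t))-\phi_\varepsilon(\mathbf x_t)}{G_t^2}+\frac{\omega h^2}2$$

is convex. Choose $h_1\asymp\varepsilon$ so that every $h\le h_1$ passes and has $\ell(h)\le-h/2$. Put $h_2=c'\sqrt\varepsilon$, and let $H\ge h_1$ be the largest passing step in $(0,h_2]$. Then $\ell(H)\le\omega h_2^2/2$.

For $h\in(\rho H,\sqrt\rho H]$, convexity between $\rho h_1$ and $H$ gives

$$\ell(h)\le-(1-\sqrt\rho)\rho h_1/2+\omega h_2^2/2\le-h_2^2/a,$$

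provided $c'$ is small. Such a step passes and is good. With probability $\frac12$, the backtracking list contains such an $h$. Any earlier entry exceeds $H$, so it can pass only if it exceeds $h_2$, in which case it is also good. ∎

### A.2. The lower bound of order $\eta^{-4}$

Consider Instance I with $\alpha_t=\alpha\in\mathcal A$ and $\alpha\ge\alpha_{\min}$. All estimates are for $\varepsilon\to0$, uniformly in $\alpha$ and $(\tau_t)$.

By (3), the backtracking list contains a step $h_*\asymp\varepsilon$ with

$$h_*w_0^2/\varepsilon\in[\beta_-,\beta_+].$$

It also contains $h_*/\rho$. Call a step *long* if $h\ge h_*/\rho$. Accepted candidates are long. Thus, whenever $h_*$ passes, the step taken is $h_*$ or long. Define

$$Q=(wz/\varepsilon)^2,\quad E=\sqrt{1+Q},\quad d=\frac{h_*w^2}\varepsilon-2,\quad w_*=\sqrt{2\varepsilon/h_*},\quad F=\frac{w_*p(y)}\varepsilon .$$

Here $Q$ measures the oscillation and $d$ measures the distance from the edge of stability. The oscillation balances the pull when $Q\approx F$. Note that $w_0<w_*<\sqrt2\,w_0$ and $F=O(\varepsilon)$.

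Since $|s'|=O(\varepsilon^2)$, we have everywhere

$$\partial_yg_2=-(1+O(\varepsilon^2))s,\qquad|\partial_wg_2|\le p=O(\varepsilon)s. \tag{A3}$$

Call a state *admissible* if

$$\varepsilon_t=\varepsilon,\qquad0\le y\le\varepsilon^{-3/2},\qquad0<Q\le\sqrt\varepsilon,\qquad w_0-\sqrt\varepsilon\le w\le w_*+\sqrt\varepsilon .$$

At such a state, put $\beta=hw^2/\varepsilon$ and $\theta=g_2/\sqrt{g_2^2+\varepsilon^2}=1-O(\varepsilon^2)$. A gradient step of size $h$ gives

$$z^+=(1-\beta/E)z,\qquad w^+=w+h\Big(\theta p-\frac{\varepsilon Q}{wE}\Big),\qquad y^+=y+(1+O(\varepsilon^2))hs. \tag{A4}$$

Moreover,

$$\|\nabla\phi_\varepsilon\|^2=(1+o(1))(s^2+w^2Q). \tag{A5}$$

**Lemma A6.** *If $K$ is large enough, there are constants $0<c_1<C_1$ and $c_2\in(0,1)$ such that the following hold at every admissible state, for small $\varepsilon$.*

1. *If a long step $h$ passes, then $Q\le C_1s^2$, $h\le C\varepsilon s^2/Q$, and $(1+c)Q\le Q^+\le C\min\{\varepsilon,s^4/Q\}$.*
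2. *If $Q\le c_1s^2$, the step taken is long.*
3. *The step $h_*$ gives $Q^+\ge c_2Q$.*
4. *If $h_*w^2/\varepsilon\le(2+\beta_+)/2$, then $h_*$ passes and gives $Q^+\le(1-c)Q$.*
5. *If $d\le2F$ and $Q\le2F$, then $h_*$ passes.*

**Proof.** Along the descent ray, $y$ increases and $s$ does not. Also $|w^+-w|\le Chs$, because $\varepsilon Q\le\varepsilon^{3/2}\le s$. By (A3), the second smoothed feature decreases by at most $2hs^2$, for any $h>0$. The first decreases by at most $\varepsilon Q/2$, and the third cannot decrease. By (2) and (A5), a passing step has $h^2/a\le C\varepsilon+3h$, so $h\le4a$.

For $h\le4a$, the cutoffs remain inactive, and $w$ and $s$ change by factors $1+o(1)$ along the step. Therefore

$$\phi_\varepsilon(\mathbf x^+)-\phi_\varepsilon(\mathbf x)=\varepsilon(E^+-E)-(1+o(1))hs^2,\qquad Q^+=\Big(\frac{w^+}w\Big)^2\Big(\frac\beta E-1\Big)^2Q. \tag{A6}$$

*Part 1.* A long step has $\beta\ge(1-o(1))\beta_-/\rho\ge2+c$. Hence $c\beta^2Q\le Q^+-Q\le C\beta^2Q$. If it passes, then $E^+-E\le2hs^2/\varepsilon=O(\varepsilon)$. It follows that

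$$Q^+-Q\le C\min\{\varepsilon,\beta s^2\}.$$

Thus $\beta Q\le Cs^2$, and all assertions follow.

*Part 2.* For $h=h_*/\rho$, we have $\varepsilon(E^+-E)\le C\varepsilon Q$ and $hs^2\ge c\varepsilon s^2$. Test (2) asks for a decrease of only $O(\varepsilon^2s^2)$. So this step passes when $c_1$ is small.

*Parts 3 and 4.* For $h=h_*$, we have $\beta/E-1\ge c$, since $\beta_->1$. This proves part 3. In part 4 we also have $\beta/E-1\le1-c$. Then $Q^+\le(1-c)Q$, and (A6) gives a decrease of at least $c\varepsilon(Q+s^2)$. This exceeds the required $O(\varepsilon^2)(Q+s^2)$.

*Part 5.* Here $0<\beta/E-1\le1+2F$ and $(w^+/w)^2\le1+C\varepsilon^2F$. Hence $Q^+\le(1+5F)Q$ and $\varepsilon(E^+-E)\le5\varepsilon F^2$. Consequently

$$\varepsilon(E^+-E)+\frac{h_*^2}a\|\nabla\phi_\varepsilon\|^2\le C\varepsilon^2F+o(\varepsilon s^2)\le\big(C/K+o(1)\big)\varepsilon s^2 ,$$

with $C$ independent of $K,\Lambda,Y$. Since $h_*\ge\rho\varepsilon/W^2$, a large fixed $K$ makes this less than $h_*s^2/2$. By (A6), $h_*$ passes. ∎

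**Theorem A7.** *Fix $a,\sigma,\varepsilon_0,\kappa,\alpha_{\min}>0$, $\rho,\gamma\in(0,1)$, an integer $T_0$, and a set $\mathcal A$ as in (3). For every small $\eta$, Instance I satisfies (a1)–(a4) with $m=3$, and $L_f,L_g,M$ and $\phi(\mathbf x_0)-\min\phi$ are bounded independently of $\eta$. On this instance,*

$$N(\eta)\ge c\,\eta^{-4}$$

*for all $\tau_t\ge0$ and all $\alpha_t\ge\alpha_{\min}$ such that $\alpha_t$ equals one value $\alpha\in\mathcal A$ for $t\ge T_0$.*

**Proof.** The derivative bounds and coercivity follow from the definitions. The initial gap is bounded because

$$\int_0^\infty s\le(Y+1)s_0/\varepsilon+2\Lambda=O(1).$$

Take $\eta$ so small that $l\ge T_0$, and note that $l=O(\log(1/\varepsilon))$.

*Step 1: reaching the level $\varepsilon$.* We show by induction for $t\le l$ that

$$\varepsilon_t=\varepsilon_0\gamma^t,\qquad z_0\le|z_t|\le\varepsilon^{-2t}z_0,\qquad0\le y_t\le Ct\varepsilon,\qquad|w_t-w_0|\le Ct\varepsilon^2.$$

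Let $t<l$. Along any step of size $h\le4a$, we have $|z|\le\varepsilon^8$. The first smoothed feature therefore has gradient $O(\varepsilon^7)$. The feature $g_2$ is affine there, with $\|\nabla g_2\|=(1+o(1))s_0$ and $g_2/\sqrt{g_2^2+\varepsilon_t^2}\in[0.99,1]$. Hence every $h\le a/2$ passes.

For arbitrary $h$, the decrease is at most $C\varepsilon^{10}+2hs_0^2$, so no $h>4a$ passes. The step taken thus lies in $[h_0,4a]$. By the choice of $W$, it multiplies $|z|$ by

$$\Big|1-hw^2\big/\sqrt{w^2z^2+\varepsilon_t^2}\Big|\in[1,\varepsilon^{-2}].$$

It increases $y$ by $O(\varepsilon)$ and changes $w$ by $O(\varepsilon^2)$. The new gradient norm is at most $(1+o(1))s_0<\sigma\varepsilon\le\sigma\gamma\varepsilon_t$. So the smoothing parameter is reduced, which completes the induction.

From now on, no reduction occurs while $\varepsilon y\le Y$, because there $|\partial_y\phi_\varepsilon|=(1+o(1))s_0>\sigma\gamma\varepsilon$.

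*Step 2: starting the oscillation.* While $Q<c_1s_0^2$, parts 1 and 2 of Lemma A6 show that $Q$ grows geometrically. Since $\log(1/z_0)=O(\log^2\varepsilon)$, after $O(\log^2\varepsilon)$ phases we have $c_1s_0^2\le Q\le C\varepsilon$.

While $Q>C_1s_0^2$, parts 1, 3 and 4 show that the step is $h_*$ and $c_2Q\le Q^+\le(1-c)Q$. After $O(|\log\varepsilon|)$ further phases,

$$c_1c_2s_0^2\le Q\le C_1s_0^2 .$$

Each of these phases moves $y$ and $w$ by $O(\varepsilon)$. The states therefore remain admissible, with $s=s_0$, and the hypothesis of part 4 holds throughout.

*Step 3: capture.* Put $q=Q/F$ and $r=d/F$. At this point $r<0$. We claim that, up to the first time $r\ge\frac12$, the coordinate $w$ increases and

$$c_1c_2s_0^2\le Q\le\tfrac23F,\qquad\varepsilon y\le Y. \tag{A7}$$

Assume (A7) and $r<\frac12$. Then $F\asymp\varepsilon$ is constant, and $h_*$ passes by Lemma A6(5). Parts 1–3 preserve the lower bound on $Q$.

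A long step has $h=O(\varepsilon)$ and $Q^+=O(\varepsilon^2)$, so it preserves the upper bound. For $h=h_*$,

$$0<\beta/E-1\le1+F/2-Q+O(F^2).$$

Thus $Q^+\le(1+o(1))Q$ always, and $Q^+\le Q$ if $q\ge0.6$. This step also preserves the upper bound.

Next, $\varepsilon Q/(wE)\le(\frac23\sqrt2+o(1))p$. So (A4) gives

$$w^+-w\ge hp/20,\qquad y^+-y\le2hs_0\le\frac{40K}{s_0}(w^+-w).$$

The total increase of $w$ is less than $w_0$, so the choice of $Y$ gives $\varepsilon y\le Y$. This proves the claim. Each phase increases $w$ by $\Theta(\varepsilon^3)$, and hence $r$ by $\Theta(\varepsilon^2)$. In particular, $r$ reaches $\frac12$.

At least $c\varepsilon^{-2}$ consecutive phases have $0.45\le r<0.5$. In each of them, (A6) and Lemma A6(1) give $Q^+\ge(1-C\varepsilon)Q$, and give $Q^+\ge(1+c\varepsilon)Q$ if $q\le0.4$. Since $q\ge c\varepsilon$, it exceeds $0.4$ within $O(\varepsilon^{-1}|\log\varepsilon|)$ of these phases. It then stays above $0.39$. Hence, when $r$ first reaches $\frac12$, the pair $(q,r)$ lies in

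$$\Omega=\{|r-1|\le\tfrac12,\ |q-r|\le\tfrac14\}.$$

*Step 4: invariance of $\Omega$.* For $y\le\varepsilon^{-3/2}$, we have $F\ge W\Lambda^2\varepsilon^2/K$. Fix $\Lambda$ so large that this implies

$$F\ge40h_*^2,\qquad W^2F\ge5\sigma^2\varepsilon^2. \tag{A8}$$

In $\Omega$ we have $\frac14\le q\le\frac74$, so $Q/s^2\ge c/\varepsilon$. By parts 1 and 5 of Lemma A6, the step taken is exactly $h_*$.

Here $w=w_*(1+O(\varepsilon))$, so (A4) and (A6) give

$$d^+-d=2h_*^2F\,(1-q+O(\varepsilon)),\qquad Q^+/Q=1+2F\,(r-q+O(\varepsilon)).$$

Also $F^+/F=1+O(\varepsilon^3)$, because $|s'|=O(\varepsilon^2)$ and $y^+-y=O(\varepsilon s)$. Since $h_*^2\asymp\varepsilon^2$ and $F\ge c\varepsilon^2$, it follows that

$$r^+-r=2h_*^2\,(1-q+O(\varepsilon)),\qquad q^+-q=2Fq\,(r-q+O(\varepsilon)).$$

Both increments are $o(1)$, so it suffices to check states near the boundary of $\Omega$.

- If $|r-1|\ge0.4$, then $q-1$ has the sign of $r-1$ and modulus at least $0.15$. Thus $r$ moves toward $1$.
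- If $|q-r|\ge0.2$, then $q$ moves toward $r$ by at least $(0.1-o(1))F$. By (A8), $r$ moves by at most $0.05F$. Thus $|q-r|$ decreases.

So the next state is again in $\Omega$. By (A5) and (A8), its gradient norm is at least $\sigma\varepsilon$, and no reduction occurs.

*Step 5: counting.* The stage therefore lasts at least until $y>\varepsilon^{-3/2}$. Each phase advances $y$ by $o(1)$. Once $y\ge(Y+1)/\varepsilon$, each phase advances it by at most $2h_*s_1=O(\varepsilon^{5/2})$. Hence

$$N(\eta)\ge c\,\frac{\varepsilon^{-3/2}-(Y+2)/\varepsilon}{\varepsilon^{5/2}}\ge c\,\eta^{-4}.\qquad∎$$

### A.3. Sharpness of the exponent $5/2$

**Theorem A8.** *Fix $k\ge2$, $a,\sigma,\kappa>0$ and $\gamma=\rho$. Let $\varepsilon_0$ be sufficiently small, and let $\alpha_t=2\varepsilon_0/(\kappa\rho^j)$ for a fixed integer $j\ge0$. Instance II is semialgebraic, satisfies (a1)–(a4), and has convex $\phi_\varepsilon$. For suitable $y_0,z_0$ independent of $\eta$, and all $\tau_t\ge0$,*

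$$N(\eta)\asymp\eta^{-5/2+1/(2k)}\qquad(\eta\to0).$$

**Proof.** The features $g_1$ and $\mathbf g_3$ are affine. The feature $g_2$ is positive, convex and piecewise polynomial, with bounded Lipschitz gradient, and it is coercive in $(y,z)$. This gives the stated properties of the instance.

Normalize $\kappa=1$. Write $\varepsilon$ for the current smoothing level, and put

$$X=z^2/\varepsilon^4,\qquad V=12y^{4k}/\varepsilon,\qquad b=(\sigma\gamma)^2 .$$

Choose $y_0,z_0>0$ so that initially $X=V=b$. Below, $o(1)$ is uniformly small for $\varepsilon\le\varepsilon_0$ when $\varepsilon_0$ is small.

*One phase.* Suppose $y>0$ and $X,V\in[b/4,6b/\gamma^4]$. Then

$$s:=\partial_yg_2\asymp\varepsilon^{3/2-1/(4k)},\qquad\partial_zg_2=(1+o(1))\varepsilon Vz/2,\qquad\|\nabla\phi_\varepsilon\|^2=(X+o(1))\varepsilon^2 .$$

The step $h=2\varepsilon$ belongs to the backtracking list, since $\gamma=\rho$. It gives

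$$z^+=-z\big(1+\varepsilon^2(V-X+o(1))\big).$$

The first smoothed feature changes by $O(\varepsilon^5)$, and the second decreases by $(2+o(1))\varepsilon s^2$. Test (2) asks for a decrease of $O(\varepsilon^4)=o(\varepsilon s^2)$, so this step passes.

The step $2\varepsilon/\rho$ raises the first smoothed feature by at least $c\varepsilon^3$ and lowers the second by $o(\varepsilon^3)$. It therefore fails. By convexity, the passing steps form an interval with left endpoint $0$, so all larger steps fail as well. Since $h_u>2\varepsilon/\rho$, the step taken is $2\varepsilon$. Before any reduction of $\varepsilon$,

$$X^+=X\big(1+2\varepsilon^2(V-X+o(1))\big),\qquad y^+=y\big(1-\Theta(\varepsilon^{5/2-1/(2k)})\big). \tag{A9}$$

As $k\ge2$, the variable $V$ decreases by a factor $1-o(\varepsilon^2)$.

*One stage.* We show by induction that every stage starts with

$$b\le X\le2b/\gamma^4,\qquad b/2\le V\le2X. \tag{A10}$$

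Within a stage, (A9) has four consequences.

- We keep $X\le6b/\gamma^4$, because $V\le4b/\gamma^4$ and so $X$ decreases whenever it exceeds $5b/\gamma^4$.
- We keep $V\le2X$, because $X$ increases whenever $V\ge\frac32X$.
- By the reduction test, $X\ge b-o(1)$ throughout, and $X=b+o(1)$ at the end of the stage.
- Once $V\le b/2$, each phase multiplies $X$ by at most $1-c\varepsilon^2$. The stage then ends within $O(\varepsilon^{-2})$ phases, so $V\ge(1-o(1))b/2$ throughout.

Thus $X$ and $V$ stay in the range assumed above. Every stage ends, by Theorem A4. The reduction multiplies $X$ by $\gamma^{-4}$ and $V$ by $\gamma^{-1}$, which restores (A10).

*Counting.* We have shown that $\varepsilon_t\asymp y_t^{4k}$ for all $t$. By (A9), $y_{t+1}=y_t(1-\Theta(y_t^{10k-2}))$. Hence $y_t^{-(10k-2)}$ increases by $\Theta(1)$ in every phase. At termination $\varepsilon_t\asymp\eta$, and therefore

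$$N(\eta)\asymp\eta^{-(10k-2)/(4k)}=\eta^{-5/2+1/(2k)}.\qquad∎$$
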